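# Stochastic Gradient Algorithms based on Signed $U$-statistics: Near-Optimal Trade-offs between Sample Size and Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

When a risk is an average over $d$-tuples of observations, the usual advice is to estimate its gradient from independently drawn tuples. We determine how many gradient evaluations are really needed for smooth convex problems in an arbitrary norm, with no dependence on the dimension. We assume that the gradients and their increments exhibit square-root cancellation when random signs are attached to any $r$ of the $d$ arguments. For $r=1$, this amounts to asking that complete $U$-statistics estimate them at the usual rate. Over this class, the minimax excess risk with $n$ observations and $T$ gradient evaluations is $n^{-1/2}+T^{-r/(2d)}$, up to logarithmic factors. It is attained by a Frank–Wolfe method whose gradient estimates are *signed* combinations of complete $U$-statistics on subsamples. Uniform tuple sampling can be far from optimal. With $d$ samples of size $n$ and $r=d$, our method reaches the statistical rate in $\tilde O(n)$ evaluations, whereas any method restricted to uniformly drawn tuples needs $\tilde\Omega(n^d)$ in the worst case. A polynomial gap persists for least-squares similarity learning under a spectral norm constraint. For that loss, no nonnegative weighting of pairs matches the worst-case accuracy of the signed gradient estimate.

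## 1 Introduction

Ranking, clustering and similarity learning assess a rule on pairs or larger tuples of observations. Their empirical risk is a $U$-statistic [3], which has about $n^d$ terms when $d$-tuples are formed from $n$ observations. The main computational question is how many of these terms must be examined, and which ones, to preserve the statistical accuracy of the full sum.

Papa, Clémençon and Bellet [1] compared two answers for Stochastic Gradient Descent (SGD): forming all tuples from a subsample, and drawing tuples independently, which gives an *incomplete* $U$-statistic [2]. They advocated the second because of its smaller variance. They also noted that standard variance reduction is hard to apply here, and asked what tractable nonuniform sampling could add. It is now known that $O(n)$ tuples preserve the rate $n^{-1/2}$ for VC classes [4] and for convex pairwise learning in Euclidean geometry [6, 7]. The same holds for survey sampling of pairs, with constants depending on covering numbers [5]. Balanced designs can reduce the variance further [8, 9].

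These learning guarantees require either Euclidean geometry or a bound on the complexity of the model as a class of functions of whole tuples. The complete $U$-statistic needs much less: it suffices that the model be simple in each argument separately [10, 11, 12]. An average over independent tuples may then fail to converge uniformly [12]. We are not aware of any result that determines the cost of optimization in this wider regime.

In this paper, we determine it, up to logarithms, for smooth convex problems accessed through gradient evaluations. We classify problems by the number $r\le d$ of arguments in which random signs produce square-root cancellation, and prove the following.

- The minimax excess risk over each class is of order $n^{-1/2}+T^{-r/(2d)}$. The statistical rate therefore costs about $n^{d/r}$ evaluations (Theorems 1 and 2).
- For squared and logistic losses of bilinear similarities under a spectral norm constraint, $\tilde O(n)$ evaluations suffice in every dimension. For ensembles of binary rules with bounded VC dimension in each argument, $\tilde O(n^{d/2})$ suffice, and this exponent is sharp.
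- With $d$ samples of size $n$, any method using uniformly drawn tuples needs $\tilde\Omega(n^d)$ of them in the worst case, even when $r=d$ (Theorem 3). It needs $\tilde\Omega(n^{5/4})$ for least-squares similarity learning (Theorem 4).
- For the latter loss, any gradient estimate with $B$ nonnegative weights has worst-case error $\Omega(B^{-1/3})$, while signed weights achieve $\tilde O(B^{-1/2})$ (Proposition 3). Importance-weighted estimates therefore cannot close the gap.

Several tools are borrowed. Our estimator applies Smolyak's sparse-grid construction [13, 14] to empirical measures; randomized versions of that construction are studied in [15, 16]. The dyadic organization of gradient differences is adapted from Asi et al. [19], who build on [20]. Our assumption is a multi-argument analogue of Rademacher type, which governs Monte Carlo integration in Banach spaces [17]. The comparison of product signs with independent signs goes back to Pisier [18].

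Section 2 introduces the problem classes. Section 3 describes the algorithm, and Section 4 establishes the minimax rate. Section 5 gives the lower bounds for tuple sampling, and Section 6 concludes. Full proofs are in the Appendix.

## 2 Background and Problem Setup

We write $[m]=\{1,\dots,m\}$ and $\nu(G)=\int G\,d\nu$. The letter $\varepsilon$ denotes independent uniform signs. Constants $C,c>0$ depend only on $d$ and on the parameter $\beta$ below. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors, but never a dependence on the dimension.

### 2.1 Gradient-based Learning from Tuples

We observe $K$ independent i.i.d. samples of sizes $n_1,\dots,n_K$. A tuple $z=(z_1,\dots,z_d)$ contains $d_k$ observations from sample $k$, where $d=\sum_k d_k\ge2$. Its law is a product measure $\mu=\mu_1\otimes\cdots\otimes\mu_d$. Set
$$\kappa=\min_k\lfloor n_k/d_k\rfloor\ge1 .$$
Cutting sample $k$ into $d_k$ blocks provides $\kappa$ draws from each $\mu_a$, all independent.

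Let $\|\cdot\|$ be any norm on $\mathbb R^q$, with dual norm $\|\cdot\|_*$. Let $\Theta$ be a convex compact subset of its unit ball. Given an integrable loss $H(z;\theta)$ with gradient $g(z;\theta)=\nabla_\theta H(z;\theta)$, we minimize
$$L(\theta)=\mu(H(\cdot\,;\theta)),\qquad L^*=\min_\Theta L .$$

A *method* knows $\Theta$, the norm and the sample sizes. At each step it chooses the indices of a tuple and a point $\theta\in\Theta$, possibly at random and using past answers. It receives the gradient at that tuple and point, and has no other access to $H$ or to the data. After at most $T$ evaluations it returns $\hat\theta\in\Theta$. Its *excess risk* is $\mathbb E L(\hat\theta)-L^*$. Both SGD implementations of [1] are methods in this sense.

### 2.2 Cancellation of Order $r$: Definition and Examples

**Definition 1.** *Let $1\le r\le d$ and $\beta\ge0$. For an $\mathbb R^q$-valued kernel $G$, let $|G|_{r,\beta}$ be the smallest constant such that*
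$$\mathbb E\Big\|\sum_{i_1\le m_1}\cdots\sum_{i_r\le m_r}\varepsilon^1_{i_1}\cdots\varepsilon^r_{i_r}\,G(x^1_{i_1},\dots,x^r_{i_r})\Big\|_*\le |G|_{r,\beta}\,(1+\log_2M)^\beta\sqrt M,\tag{1}$$
*where $M=m_1\cdots m_r$. This is required for every choice of $r$ arguments, all fixed values of the other arguments (omitted from the notation), all $m_a\ge1$ and all points $x^a_i$, repetitions allowed.*

*A problem belongs to $\mathcal P_r(\chi,\beta)$ if $L$ is convex and, for all $\theta,\theta'\in\Theta$,*
$$|g(\cdot\,;\theta)|_{r,\beta}\le\chi,\qquad |g(\cdot\,;\theta)-g(\cdot\,;\theta')|_{r,\beta}\le\chi\|\theta-\theta'\| .$$

Taking some $m_a=1$ shows that $\mathcal P_d\subset\cdots\subset\mathcal P_1$. Taking all $m_a=1$ shows that the loss is $\chi$-Lipschitz and $\chi$-smooth.

**Remark 1.** Order one characterizes the success of complete $U$-statistics. Let $\tau(G)$ be the smallest constant such that, for every product measure $\nu$ and every $m$, the complete $U$-statistic on $d$ samples of size $m$ estimates $\nu(G)$ with expected error at most $\tau(G)/\sqrt m$. Then
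$$\tau(G)\le2d\,|G|_{1,0},\qquad |G|_{1,0}\le e\big(2\tau(G)+\sup_z\|G(z)\|_*\big).$$

**Euclidean problems.** The norm is Euclidean, and $g$ is bounded by $\chi$ and $\chi$-Lipschitz in $\theta$.

**Similarity learning.** Each observation $z_a=(x_a,u_a)$ consists of a feature vector in $\mathbb R^p$ and a label vector, both of Euclidean norm at most one. The parameter is a $p\times p$ matrix $A$, and $\|\cdot\|$ is the spectral norm, so $\|\cdot\|_*$ is the nuclear norm. The loss is
$$H(z;A)=\varphi\big((x_a^TAx_b)_{a<b},\,(u_a^Tu_b)_{a<b}\big),$$
where $\varphi(t)=\sum_\alpha c_\alpha t^\alpha$ satisfies $c_\varphi=\sum_\alpha|\alpha|^2|c_\alpha|<\infty$. One example is the least-squares loss
$$H\big((x,u),(y,u');A\big)=\tfrac12\,(x^TAy-u^Tu')^2,\tag{2}$$
for which $c_\varphi=8$. Another, with one-hot labels, is the logistic triplet loss
$$(u_1^Tu_2)(1-u_1^Tu_3)\log\big(1+\exp(x_1^TAx_3-x_1^TAx_2)\big).$$
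It qualifies because the Taylor series of $\log(1+e^t)$ has radius of convergence $\pi>2$.

**Ensembles.** Let $h_1,\dots,h_q$ be $\{0,1\}$-valued kernels. Suppose that fixing all arguments but one always leaves a class of VC dimension at most $v$, where $v\ge1$. This quantity characterizes distribution-free uniform convergence of complete $U$-statistics [10, 11, 12]. It is at most two for any family of convex sets. Take $\Theta$ to be the simplex with the $\ell_1$ norm, and
$$H(z;\theta)=\ell\Big(\sum_j\theta_jh_j(z),\,z\Big),$$
where the derivative $\ell'$ in the first argument is bounded by $1$ and $1$-Lipschitz.

**Proposition 1.** *Provided that $L$ is convex, these three families belong respectively to $\mathcal P_d(\chi,0)$, $\mathcal P_d(c_\varphi,0)$ and $\mathcal P_2(200v^2,3)$.*

## 3 A Stochastic Gradient Method based on Signed $U$-Statistics

### 3.1 Sparse-Grid Estimation of the Gradient

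Let $\nu=\nu_1\otimes\cdots\otimes\nu_d$ be a product measure. Independently for each $a$, draw an i.i.d. sequence $Z_a^1,Z_a^2,\dots$ from $\nu_a$. Let $P_a^l$ be the empirical measure of its first $2^l$ terms. Put $D_a^0=P_a^0$ and $D_a^l=P_a^l-P_a^{l-1}$ for $l\ge1$. For a vector $\mathbf l$ of nonnegative integers with sum $|\mathbf l|$, write $D^{\mathbf l}=\bigotimes_aD_a^{l_a}$. The *signed $U$-statistic* of level $\lambda$ is $S_\lambda(G)$, where
$$S_\lambda=\sum_{|\mathbf l|\le\lambda}D^{\mathbf l}.\tag{3}$$

For pairs, let $U_{m,m'}$ be the complete $U$-statistic on the first $m$ and $m'$ draws. Then
$$S_\lambda=\sum_{l=0}^{\lambda}U_{2^l,\,2^{\lambda-l}}-\sum_{l=0}^{\lambda-1}U_{2^l,\,2^{\lambda-1-l}} .$$
Each term is a poor estimator, because one of its two subsamples is small. The subtraction cancels the errors caused by a small subsample alone. What remains is the error of the two largest subsamples and a sum of interaction terms, all controlled by (1).

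**Proposition 2.** *The estimator $S_\lambda(G)$ is unbiased for $\nu(G)$ and involves at most $(\lambda+1)^{d-1}2^\lambda$ tuples. Moreover,*
$$\mathbb E\|S_\lambda(G)-\nu(G)\|_*\le2^{1+r/2}(\lambda+2)^{d-1+\beta}\,2^{-r\lambda/(2d)}\,|G|_{r,\beta}.$$

### 3.2 Variance Reduction without Exact Gradients

For $j\ge0$, the routine $\mathrm{Est}_j(G)$ takes $4^j$ unused observations for each argument and lets $\nu$ be the product of their empirical measures. It returns $S_\lambda(G)$ with $\lambda=\lceil2dj/r\rceil$.

**Algorithm.** Fix $J\ge1$, $\gamma=J2^{-J}$ and $\theta_0\in\Theta$. For $t=0,\dots,2^J-1$:

1. If $t=0$, set $v_0=\mathrm{Est}_J(g(\cdot\,;\theta_0))$. Otherwise, let $2^j$ be the largest power of two dividing $t$, put $t'=t-2^j$, and set
$$v_t=v_{t'}+\mathrm{Est}_j\big(g(\cdot\,;\theta_t)-g(\cdot\,;\theta_{t'})\big).$$
2. Choose $s_t\in\arg\min_{s\in\Theta}\langle v_t,s\rangle$ and set $\theta_{t+1}=\theta_t+\gamma(s_t-\theta_t)$.

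Return $\hat\theta=\theta_{2^J}$.

The algorithm computes no exact gradient and maintains no distribution over tuples. It only needs to keep $O(J)$ past iterates and gradient estimates.

## 4 Generalization Bounds

**Theorem 1.** *Suppose that the problem belongs to $\mathcal P_r(\chi,\beta)$ and that $\kappa\ge2\cdot4^J$. The algorithm uses at most $CJ^{d-1}4^{dJ/r}$ gradient evaluations, and*
$$\mathbb EL(\hat\theta)-L^*\le C\chi J^{d+1+\beta}2^{-J}.$$
*Consequently, for all $\kappa,T\ge1$, there is a method with at most $T$ evaluations such that*
$$\mathbb EL(\hat\theta)-L^*\le C\chi\big(1+\log\min(\kappa,T)\big)^{2d+1+\beta}\Big(\kappa^{-1/2}+T^{-r/(2d)}\Big).\tag{4}$$

By Proposition 1, the rate $\tilde O(\kappa^{-1/2})$ costs $\tilde O(\kappa)$ evaluations for the similarity problems of Section 2.2, whatever their degree and dimension. It costs $\tilde O(\kappa^{d/2})$ for ensembles with fixed $v$, whatever the number of rules.

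Neither exponent in (4) can be improved. In all our lower bounds, $\Theta$ and the norm are fixed before the method is chosen.

**Theorem 2.** *Fix the degrees, the sample sizes, $1\le r\le d$ and $T\ge1$.*

1. *Every method has excess risk at least $c\,(\kappa^{-1/2}+T^{-r/(2d)})$ on some problem in $\mathcal P_r(1,0)$.*
2. *Every method has excess risk at least $c\,T^{-1/d}$ on some ensemble problem with $v=1$.*

## 5 Comparison with Tuple Sampling

We now take $K=d$ samples of size $n$, so that $\kappa=n$. Call a method *uniform* if its $T$ index tuples are drawn independently and uniformly from $[n]^d$. Its query points and output rule are unrestricted. This covers SGD with incomplete $U$-statistics, with any batch sizes, step sizes, preconditioner or mirror map.

**Theorem 3.** *Let $n\ge n_0(d)$ and $T\le n^d/8$. Every uniform method has excess risk at least*
$$\frac{c}{(\log n)^{1+d/2}}\,\min\Big\{1,\sqrt{n^{d-1}/T}\Big\}$$
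*on some problem in $\mathcal P_d(2,0)$.*

To attain $\tilde O(n^{-1/2})$ on this class, a uniform method thus needs $\tilde\Omega(n^d)$ tuples, essentially all of them. Theorem 1 needs $\tilde O(n)$.

The problem used in Theorem 3 has very large dimension. The next result gives a polynomial separation for a standard loss in moderate dimension. It also applies to adaptive nonuniform sampling, as long as no observation is reused too often.

**Theorem 4.** *Let $d=2$, $n\ge2$, and let $T,R\ge1$ be integers. Consider the loss (2) on the spectral unit ball of $\mathbb R^{p\times p}$, for a suitable $p\le C(TR\log n)^{1/3}$. Suppose that on every such problem, with probability at least $0.9$, a method pairs each observation of the first sample with at most $R$ distinct partners. Then on some such problem its excess risk is at least*
$$c\,(TR\log n)^{-1/3}.$$

By the Chernoff bound, uniform methods satisfy the hypothesis with $R=\lceil C(T/n+\log n)\rceil$. At $T=n$, their worst-case excess risk is therefore $\tilde\Omega(n^{-1/3})$, against $\tilde O(n^{-1/2})$ for our method. They need $T=\tilde\Omega(n^{5/4})$ to match it.

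Finally, no choice of sampling probabilities lets an importance-weighted average replace (3).

**Proposition 3.** *For the loss (2) and every $n$, there are two samples of size $n$ with the following property. Let $1\le B\le(n/64)^{3/2}$. At $A=0$, every nonnegative combination of at most $B$ pairwise gradients is at nuclear distance at least $B^{-1/3}/16$ from the complete empirical gradient.*

The pairs and weights here may depend arbitrarily on the data. On the same data, Proposition 2 gives expected error $\tilde O(B^{-1/2})$ with $B$ pairs.

## 6 Conclusion and Perspectives

We have determined, up to logarithms, the minimax trade-off between observations and gradient evaluations on each class $\mathcal P_r$. It is attained by signed combinations of complete $U$-statistics on subsamples, although these statistics are individually inferior to incomplete ones in variance.

The gains are a non-Euclidean phenomenon: in Euclidean geometry, (4) only recovers the usual SGD rate with extra logarithms. Our similarity example excludes terms $x_a^TAx_a$, and hence Mahalanobis distances under a spectral constraint. Theorems 2–4 concern methods that see the problem only through gradients. Nonsmooth losses, the exact logarithmic factors, the best dependence on $v$ and the practical behavior of the algorithm remain to be studied.

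## Appendix - Technical Proofs

### Proof of Remark 1

Let $\hat\nu$ be the product of the empirical measures of $d$ samples of size $m$ drawn from the factors of $\nu$. Replace the factors one at a time, condition on the other arguments, and symmetrize. By (1),
$$\mathbb E\|\hat\nu(G)-\nu(G)\|_*\le2d\,(1+\log_2m)^\beta m^{-1/2}\,|G|_{1,\beta}.\tag{5}$$
This gives the first inequality.

For the second, freeze all arguments but one, fix $x_1,\dots,x_m$, and draw $I_1,\dots,I_m$ independently and uniformly from $[m]$. Desymmetrization gives
$$\mathbb E\Big\|\sum_t\varepsilon_tG(x_{I_t})\Big\|_*\le\big(2\tau(G)+\sup\|G\|_*\big)\sqrt m .$$
By Jensen's inequality, discarding the indices drawn more than once does not increase the left side. Each index is drawn exactly once with probability $(1-1/m)^{m-1}\ge1/e$. A second use of Jensen's inequality bounds the left side below by $e^{-1}\mathbb E\|\sum_i\varepsilon_iG(x_i)\|_*$. ∎

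### Proof of Proposition 1

**Euclidean problems.** The products of signs in (1) are orthonormal, which gives the claim.

**Similarity learning.** Consider a monomial of $\varphi$ of degree $|\alpha|$ and a test matrix $E$ with $\|E\|\le1$. Its derivative in direction $E$ is a sum of at most $|\alpha|$ products
$$\prod_e w_e^TM_ew_e' .\tag{6}$$
Here $w_e,w_e'$ are feature or label vectors from two *different* arguments, and $M_e\in\{A,E,I\}$. By telescoping, the difference of the derivatives at $A$ and $A'$ is a sum of at most $|\alpha|^2$ such products. In each of them, one matrix is $A-A'$ and the others have norm at most one.

Let $\Phi_a(z_a)$ be the tensor product of the vectors in (6) that belong to argument $a$, or the scalar $1$ if there are none. It has Euclidean norm at most one and does not depend on $E$. Then (6) equals $\Psi(\Phi_1(z_1),\dots,\Phi_d(z_d))$ for a $d$-linear form $\Psi$, and
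$$|\Psi(\xi_1,\dots,\xi_d)|\le\prod_e\|M_e\|\prod_a\|\xi_a\|_2$$
for arbitrary tensors $\xi_a$. To see this, first absorb each $M_e$ into one of its two tensors, which multiplies the norm of that tensor by at most $\|M_e\|$. Then merge the tensors one at a time along all shared indices. Each merger is a matrix product, and the Frobenius norm is submultiplicative.

By multilinearity, the signed sum of (6) is bounded, uniformly in $E$, by
$$\prod_a\Big\|\sum_i\varepsilon_i^a\Phi_a(x_i^a)\Big\|_2 ,$$
with an extra factor $\|A-A'\|$ for differences. This product has expectation at most $\sqrt M$. Summing over products and monomials proves the claim.

**Ensembles.** The gradient has coordinates $w(z)h_j(z)$ with $|w|\le1$. So do its increments, after division by $\|\theta-\theta'\|_1$. Fix the points in (1). The $h_j$ become a family of $m\times m'$ binary matrices, with $M=mm'$. Writing $\circ$ for the entrywise product, we must show that
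$$\mathbb E\max_h|\varepsilon^T(w\circ h)\varepsilon'|\le200v^2(1+\log_2M)^3\sqrt M.\tag{7}$$
We chain over restrictions to a few rows and columns. A single-scale discretization by grids appears in [12].

By Sauer's lemma, any given row or column takes at most $(M+1)^v$ values as $h$ varies. Put $\Lambda=(2v+1)\log(M+1)\ge2$. For $s\ge0$, draw $k_s=\lceil2^s\Lambda\rceil$ columns independently and uniformly. Two values of a row that differ in more than $2^{-s}m'$ places agree on these columns with probability at most $e^{-\Lambda}$. Since $m(M+1)^{2v}e^{-\Lambda}<1$, some choice of columns separates all such pairs of values, in every row. Choose $k_s$ rows in the same way.

Group together the matrices that coincide on all chosen rows and columns. There are at most $(M+1)^{2vk_s}\le\exp(2^{s+1}\Lambda^2)$ groups. Let $h^s$ be a fixed representative of the group of $h$. Then $h$ and $h^s$ differ in at most a fraction $2^{-s}$ of *every* row and column. In particular, $h^s=h$ for $s=\lfloor\log_2M\rfloor+1$.

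Set $h^{-1}=0$. The increment $E_s=w\circ(h^s-h^{s-1})$ takes at most $\exp(3\cdot2^s\Lambda^2)$ values. Its entries lie in $[-1,1]$, and at most a fraction $3\cdot2^{-s}$ of each row and column is nonzero. By the Schur test and by counting entries,
$$\|E_s\|_{\rm op}\le3\cdot2^{-s}\sqrt M,\qquad\|E_s\|_F^2\le3\cdot2^{-s}M .$$

Replacing $\varepsilon$ and then $\varepsilon'$ by standard Gaussian vectors increases exponential moments. Hence, if $E$ has singular values $\sigma_i$ and $t^2\|E\|^2_{\rm op}\le1/2$,
$$\mathbb E\,e^{t\varepsilon^TE\varepsilon'}\le\prod_i(1-t^2\sigma_i^2)^{-1/2}\le e^{t^2\|E\|_F^2}.$$
With $t=2^s/(5\sqrt M)$, this yields
$$\mathbb E\max_h|\varepsilon^TE_s\varepsilon'|\le\frac{3\cdot2^s\Lambda^2+\log2}{t}+3t\,2^{-s}M\le21\Lambda^2\sqrt M .$$
There are at most $2(1+\log_2M)$ scales, and $\Lambda\le2.1\,v(1+\log_2M)$. Summing over the scales gives (7). ∎

### Proof of Proposition 2

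Unbiasedness follows from $\mathbb ED_a^0=\nu_a$ and $\mathbb ED_a^l=0$ for $l\ge1$. Let $S^{(a)}$ denote (3) formed on the first $a$ arguments, with $S^{(0)}=1$. Summing over the last index gives
$$S^{(a)}=\sum_{\mathbf l\in\mathbb N^{a-1},\,|\mathbf l|\le\lambda}D^{\mathbf l}\otimes P_a^{\lambda-|\mathbf l|}.$$
For $a=d$ there are at most $(\lambda+1)^{d-1}$ terms, each involving $2^\lambda$ tuples. Telescoping over $a$, as in [14], we obtain
$$\nu-S_\lambda=\sum_{a=1}^d\ \sum_{\mathbf l\in\mathbb N^{a-1},\,|\mathbf l|\le\lambda}D^{\mathbf l}\otimes\big(\nu_a-P_a^{\lambda-|\mathbf l|}\big)\otimes\nu_{a+1}\otimes\cdots\otimes\nu_d .$$

The measure $\nu_a-P_a^l$ is the conditional expectation of $2D_a^{l+1}$ given the first $2^l$ draws. Each term above is therefore a conditional expectation of $2D^{\mathbf l'}$, where $\mathbf l'=(\mathbf l,\lambda+1-|\mathbf l|,0,\dots,0)$. These vectors are distinct, so
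$$\mathbb E\|S_\lambda(G)-\nu(G)\|_*\le2\sum_{|\mathbf l|=\lambda+1}\mathbb E\|D^{\mathbf l}(G)\|_* .\tag{8}$$
The sum has at most $(\lambda+2)^{d-1}$ terms.

Fix one term and select the $r$ arguments with the largest $l_a$. The other factors are independent of the selected ones and have total variation at most one, so we may freeze those arguments. For a selected argument with $l_a\ge1$, set $m_a=2^{l_a-1}$. By exchangeability, $D_a^{l_a}$ has the same law as
$$\frac1{2m_a}\sum_{i\le m_a}\varepsilon_i^a\big(\delta_{Z_a^{m_a+i}}-\delta_{Z_a^i}\big).$$
This is an average of two measures of the form $\pm m_a^{-1}\sum_i\varepsilon_i^a\delta_{x_i}$. If $l_a=0$, set $m_a=1$; inserting a single sign leaves the norm unchanged. Applying (1) conditionally on the draws gives
$$\mathbb E\|D^{\mathbf l}(G)\|_*\le(1+\log_2M)^\beta M^{-1/2}|G|_{r,\beta},\qquad 2^{r(\lambda+1)/d-r}\le M\le2^{\lambda+1}.$$
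Substituting in (8) completes the proof. ∎

### Proof of Theorem 1

By Proposition 2 and (5), $\mathrm{Est}_j(G)$ uses at most $C(j+1)^{d-1}4^{dj/r}$ tuples and satisfies
$$\mathbb E\|\mathrm{Est}_j(G)-\mu(G)\|_*\le C(j+1)^{d-1+\beta}2^{-j}|G|_{r,\beta}.\tag{9}$$
Each call uses new observations, so (9) holds conditionally on the past.

**Resources.** Level $J$ is called once, and each level $j<J$ is called $2^{J-1-j}$ times. The number of observations per argument is at most
$$4^J+\sum_{j<J}2^{J-1-j}4^j\le2\cdot4^J .$$
Each tuple costs at most two evaluations. Since $4^{d/r}\ge4$, the total is at most
$$CJ^{d-1}\sum_{j\le J}2^{J-j}4^{dj/r}\le CJ^{d-1}4^{dJ/r}.$$

**Gradient error.** Let $e_t=v_t-\nabla L(\theta_t)$. It is the sum of the initial error and at most $J$ increment errors, one for each nonzero binary digit of $t$. An increment of level $j$ connects iterates at distance at most $2\gamma2^j$. By (9), its expected error is at most $C\chi J^{d-1+\beta}\gamma$. Therefore
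$$\max_t\mathbb E\|e_t\|_*\le C\chi J^{d+1+\beta}2^{-J}.$$

**Risk.** Let $\delta_t=L(\theta_t)-L^*$. Convexity and the choice of $s_t$ give
$$\langle\nabla L(\theta_t),s_t-\theta_t\rangle\le-\delta_t+2\|e_t\|_* .$$
By smoothness,
$$\delta_{t+1}\le(1-\gamma)\delta_t+2\gamma\|e_t\|_*+2\chi\gamma^2 .$$
Since $\delta_0\le2\chi$ and $\gamma2^J=J$, we obtain
$$\mathbb E\delta_{2^J}\le2\chi e^{-J}+2\max_t\mathbb E\|e_t\|_*+2\chi\gamma ,$$
which proves the first bound.

For (4), take the largest $J$ allowed by the two resource bounds. Then $J\le C(1+\log\min(\kappa,T))$. Since $J+1$ violates one of the bounds,
$$2^{-J}\le C\big(\kappa^{-1/2}+J^{(d-1)/2}T^{-r/(2d)}\big).$$
If no $J$ is allowed, then $\min(\kappa,T)\le C$, and returning $\theta_0$ suffices. ∎

### Proof of Theorem 2

It suffices to prove each term of the first bound separately.

**Dependence on $\kappa$.** Some sample $k$ has $n_k\le2d\kappa$. Let its observations be signs with mean $\pm1/(4\sqrt{n_k})$. Take $\Theta=[-1,1]$ and $H(z;\theta)=\theta z_a$, where argument $a$ comes from this sample. This problem lies in $\mathcal P_d(1,0)$. The two laws of the sample have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Under one of them, the method misses the sign of the minimizer with probability at least $1/4$. Its excess risk is then at least $1/(16\sqrt{n_k})$.

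**Dependence on $T$.** Let all observations be uniform on $[m]$, where $m=\lceil(2T)^{1/d}\rceil$. On $\mathbb R^{[m]^d}$, take the norm $m^{r/2}\|\cdot\|_\infty$ and let $\Theta$ be its unit ball. Set $H(z;\theta)=w_z\theta_z$, with independent uniform signs $w_z$. Writing $e_x$ for the coordinate vectors of $\mathbb R^m$, the left side of (1) is
$$m^{-r/2}\prod_{a\le r}\mathbb E\Big\|\sum_i\varepsilon_i^ae_{x_i^a}\Big\|_1\le m^{-r/2}\prod_{a\le r}\sqrt{m\,m_a}=\sqrt M .$$
The problem thus belongs to $\mathcal P_r(1,0)$, and $L^*=-m^{-r/2}$. Each evaluation reveals at most one sign, and the other signs remain uniform given the answers. Averaging over $w$,
$$\mathbb EL(\hat\theta)\ge-Tm^{-d}m^{-r/2}\ge-m^{-r/2}/2 .$$
Some $w$ therefore gives excess risk at least $m^{-r/2}/2$.

**Ensembles.** Take uniform observations on $[m]$, now with $m=\max\{8,\lceil(8T)^{1/d}\rceil\}$. Let the $h_j$ be the indicators of all subsets of $[m]^d$ that meet each axis-parallel line at most once, so that $v=1$. Set $\ell(f,z)=-w_zf$, where the $w_z$ are independent Bernoulli variables of mean $\omega=1/(2dm)$.

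Consider the cells with $w_z=1$ that have no other such cell on their $d$ lines. They form an admissible set of expected density at least $\omega(1-dm\omega)=\omega/2$. Hence $\mathbb EL^*\le-\omega/2$.

The output $f=\sum_j\hat\theta_jh_j$ satisfies $0\le f\le1$ and $\sum_zf(z)\le m^{d-1}$. Queried cells contribute at most $T\omega$ to $\mathbb E\sum_zw_zf(z)$, and the other cells contribute at most $\omega m^{d-1}$. The average excess risk is thus at least $\omega(1/2-Tm^{-d}-1/m)\ge\omega/4$. ∎

### Proof of Theorem 3

We hide a good rule among many rules that agree with it on the sampled tuples but have almost zero mean. This is in the spirit of the permutation example in [12], which concerns the empirical mean only.

For an array $X$ with $d$ indices, let $\|X\|_{\rm inj}$ be the supremum of $\langle X,\xi_1\otimes\cdots\otimes\xi_d\rangle$ over Euclidean unit vectors.

**Lemma 1.** *Let $F\subset[n]^d$ contain each cell independently with probability $\omega\ge(\log n)/n$, and put $X=\mathbb I_F-\omega$. With probability at least $1-C/n$,*
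$$\|X\|_{\rm inj}\le\rho:=C\sqrt{n\omega}\,(\log n)^{(d+1)/2}.$$

*Proof.* Consider a box $Q=Q_1\times\cdots\times Q_d$ with largest side size $s$. Let $P$ be the product of the other side sizes, and let $X(Q)$ be the sum of $X$ over $Q$. There are at most $n^{ds}$ boxes with largest side size $s$. By Bernstein's inequality and a union bound, with probability at least $1-C/n$, all boxes satisfy
$$|X(Q)|\le C\big(s\sqrt{\omega P\log n}+s\log n\big).$$
With the same probability, every axis-parallel line contains at most $Cn\omega$ cells of $F$. This implies $|X(Q)|\le Cn\omega P$. Combining the two bounds,
$$\frac{|X(Q)|}{\sqrt{sP}}\le C\sqrt{\omega s\log n}+C\min\Big\{\sqrt{s/P}\,\log n,\ n\omega\sqrt{P/s}\Big\}\le C\sqrt{n\omega\log n}.$$

Now let $\xi_1\ge\cdots\ge\xi_n\ge\xi_{n+1}=0$ be the coordinates of a vector of norm at most one. This vector equals $\sum_i(\xi_i-\xi_{i+1})\mathbb I_{[i]}$, and
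$$\sum_i(\xi_i-\xi_{i+1})\sqrt i\le\sum_i\xi_i/\sqrt i\le\sqrt{1+\log n}.$$
After separating positive and negative parts, every unit vector is therefore a combination of normalized indicators with total absolute weight at most $2\sqrt{1+\log n}$. Multilinearity finishes the proof. ∎

**Construction.** Set $\omega=\max\{4T/n^d,(\log n)/n\}\le1/2$. Take $\rho\ge1$ from Lemma 1 and put $\delta=(1-\omega)/\rho$. Let the observations be uniform on $[m]$. Choose $m$ so large that $m^{-d/2}\le\delta/2$ and that, with probability at least $1-1/n$, no sample contains a repeated value.

Let $\mathcal D$ be the finite set of arrays on $[m]^d$ with entries in $\{0,\delta,-\omega/\rho\}$ and injective norm at most one. Choose $j^*$ uniformly in $[q]$ and set $h_{j^*}\equiv\delta$. Draw the other $h_j$ independently and uniformly from $\mathcal D$. On the simplex with the $\ell_1$ norm, take
$$H(z;\theta)=-\sum_j\theta_jh_j(z).$$
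For $r=d$, the norm inside (1) is at most
$$\prod_a\Big\|\sum_i\varepsilon_i^ae_{x_i^a}\Big\|_2+\delta\prod_a\Big|\sum_i\varepsilon_i^a\Big| ,$$
whose expectation is at most $2\sqrt M$. Every realization thus belongs to $\mathcal P_d(2,0)$. Moreover, $|\mu(h)|\le m^{-d/2}$ for $h\in\mathcal D$, so
$$L(\theta)-L^*\ge(1-\theta_{j^*})\,\delta/2.\tag{10}$$

**Indistinguishability.** Given its size, the set of queried index tuples is uniformly distributed, and so is the set $F$ of Lemma 1. Couple the two as initial segments of one random ordering of $[n]^d$. Since $\mathbb E|F|\ge\max\{4T,n\}$, Chebyshev's inequality shows that $F$ contains all queried tuples with probability at least $1-C/n$.

When the observations are distinct, transport $X/\rho$ to the grid of observed values and extend it by zero. It follows that, with probability at least $1-C/n$, some member of $\mathcal D$ equals $\delta$ on every queried tuple.

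Let $V$ be the set of $j$ such that $h_j$ equals $\delta$ on every queried tuple. By symmetry, given the data, the tuples and all answers, $j^*$ is uniform on $V$. Hence $\mathbb E\hat\theta_{j^*}\le\mathbb E(1/|V|)$. On the event above, each $j\ne j^*$ belongs to $V$ independently with probability at least $1/|\mathcal D|$. For $n\ge n_0(d)$ and $q$ large enough, we get $\mathbb E\hat\theta_{j^*}\le1/2$.

By (10), some realization has excess risk at least $\delta/4\ge1/(8\rho)$. The theorem follows because $n\omega\le4\log n\cdot\max\{1,T/n^{d-1}\}$. ∎

### Proof of Theorem 4

We use Assouad's method [22] and two facts from [21]. If $\Gamma$ is an $N\times s$ standard Gaussian matrix with $s\le N$, then
$$\mathbb E\|\Gamma\|_{\rm op}\le\sqrt N+\sqrt s,\qquad\mathbb P\big(\sigma_{\min}(\Gamma)\le\sqrt N-\sqrt s-t\big)\le e^{-t^2/2}.$$

**Construction.** Let $N=\lceil C_0R\log n\rceil$ for a large constant $C_0$, and let $p=\lceil(TN)^{1/3}\rceil$. Draw a uniform $p\times p$ sign matrix $\Sigma$ and put $O=\Sigma/(24\sqrt p)$. Comparison with a Gaussian matrix gives $\mathbb E\|\Sigma\|_{\rm op}\le\sqrt{2\pi p}$. Hence $\mathbb P(\|O\|_{\rm op}>1)\le0.11$.

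Let $x,y$ be uniform on $\{\pm p^{-1/2}\}^p$ and let $\xi,\zeta\sim\mathcal N(0,I_N/N)$, all independent. Replace $\xi$ or $\zeta$ by zero if its norm exceeds $2$. Define the labels
$$u=(\xi,x)/3,\qquad u'=(\zeta,Oy)/3 .$$
This is a valid problem whenever $\|O\|_{\rm op}\le1$. Since $\xi^T\zeta$ is centered and independent of $(x,y)$,
$$L(A)-L^*=\frac{\|A-O/9\|_F^2}{2p^2}.\tag{11}$$

Call the untruncated vectors $\zeta_1,\dots,\zeta_n$ *regular* if every subfamily of size at most $R$ has Gram matrix at least $I/4$. When $N\ge16R$, regularity fails with probability at most $n^Re^{-N/32}$. Some vector is truncated with probability at most $2ne^{-N/2}$. Choose $C_0$ so that these two bounds sum to at most $0.05$.

**An ideal experiment.** Omit the truncation, allow every $\Sigma$, and stop the method with output $0$ if it is about to exceed $R$ partners or $T$ evaluations. Condition on its internal randomness, on all $x_i,y_j$, and on a regular family $(\zeta_j)$. An evaluation at the pair $(i,j)$ is then determined by the query point and by
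$$Y_{ij}=\xi_i^T\zeta_j+x_i^TOy_j .$$
Different rows $i$ are independent. For any set of at most $R$ partners, the entries of row $i$ are jointly Gaussian with covariance $K_i\succeq I/(4N)$. Flipping one entry of $\Sigma$ changes the mean of each $Y_{ij}$ by $\pm1/(12p^{3/2})$.

Each new pair is chosen from past answers. The conditional law of its value is therefore obtained by ordinary Gaussian conditioning on the previously revealed entries of its row. Let $\Delta_i$ be the vector of mean shifts on the realized partners of $i$. By the Cholesky factorization of $K_i$, the conditional divergences within row $i$ sum to $\frac12\Delta_i^TK_i^{-1}\Delta_i$. The chain rule then bounds the divergence between the two laws of the transcript by
$$\frac12\cdot4N\cdot\frac{T}{144p^3}\le\frac1{72}.$$
By Pinsker's inequality, their total variation distance is at most $1/12$. Estimate each entry of $\Sigma$ by the sign of the corresponding entry of the output. Each such estimate is wrong with probability at least $11/24$.

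**Conclusion.** The actual and ideal runs coincide if $\|O\|_{\rm op}\le1$, no vector is truncated, and the actual run respects the limit $R$. Counting only valid problems, the expected fraction of wrong signs in the actual run is thus at least
$$11/24-0.11-0.05-0.1>0.19 .$$
Each wrong sign contributes at least $1/(216^2p)$ to the squared norm in (11). Some valid $\Sigma$ therefore gives excess risk at least $c/p$. ∎

### Proof of Proposition 3

Let $e_0,\dots,e_n$ be orthonormal. Take $x_i=y_i=(e_0+e_i)/\sqrt2$, with all labels equal to $1$. The gradient of the pair $(i,j)$ at zero is $-x_iy_j^T$.

Put $\eta=B^{-1/3}/8$, so that $n\ge\eta^{-2}$. Suppose that a weight matrix $W\ge0$ with at most $B$ nonzero entries has error less than $\eta/2$. Then
$$\Big\|\sum_{i,j}(W_{ij}-n^{-2})(e_0+e_i)(e_0+e_j)^T\Big\|_*<\eta .$$
Each of the four blocks of this matrix also has nuclear norm less than $\eta$. Consequently:

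- the total weight satisfies $\sum_{i,j}W_{ij}>1-\eta\ge7/8$;
- the vectors of row sums and of column sums have Euclidean norm at most $2\eta$;
- the weight matrix satisfies $\|W\|_*\le2\eta$.

The singular value decomposition and the Cauchy–Schwarz inequality give $W_{ij}\le\sqrt{a_ib_j}$, for nonnegative vectors with $\sum_ia_i=\sum_jb_j=\|W\|_*$. An entry larger than $1/(4B)$ therefore lies in a row with $a_i>1/(4B)$ or in a column with $b_j>1/(4B)$.

There are at most $8B\eta$ such rows, and by Cauchy–Schwarz their total weight is at most $2\eta\sqrt{8B\eta}$. The same holds for columns. The remaining entries have total weight at most $1/4$. Thus
$$\sum_{i,j}W_{ij}\le\frac14+\sqrt{128B\eta^3}=\frac34,$$
a contradiction. ∎

## References

[1] G. Papa, S. Clémençon, A. Bellet. SGD algorithms based on incomplete U-statistics: large-scale minimization of empirical risk. *NIPS*, 2015.

[2] G. Blom. Some properties of incomplete U-statistics. *Biometrika*, 1976.

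[3] S. Clémençon, G. Lugosi, N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 2008.

[4] S. Clémençon, I. Colin, A. Bellet. Scaling-up empirical risk minimization: optimization of incomplete U-statistics. *JMLR*, 2016.

[5] L. Davy, S. Clémençon, C. Laclau. Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345, 2026.

[6] Y. Lei, M. Liu, Y. Ying. Generalization guarantee of SGD for pairwise learning. *NeurIPS*, 2021.

[7] Z. Yang, Y. Lei, P. Wang, T. Yang, Y. Ying. Simple stochastic and online gradient descent algorithms for pairwise learning. *NeurIPS*, 2021.

[8] X. Kong, W. Zheng. Design based incomplete U-statistics. arXiv:2008.04348, 2020.

[9] C. Miglioli, J. Awan. Incomplete U-statistics of equireplicate designs: Berry–Esseen bound and efficient construction. arXiv:2510.20755, 2025.

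[10] R. Livni, Y. Mansour. Graph-based discriminators: sample complexity and expressiveness. *NeurIPS*, 2019.

[11] L. N. Coregliano, M. Malliaris. High-arity PAC learning via exchangeability. arXiv:2402.14294, 2024.

[12] R. Holzman, S. Moran, A. Shlimovich. Uniform laws of large numbers in product spaces. arXiv:2603.24493, 2026.

[13] S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 1963.

[14] G. W. Wasilkowski, H. Woźniakowski. Explicit cost bounds of algorithms for multivariate tensor product problems. *Journal of Complexity*, 1995.

[15] A.-L. Haji-Ali, F. Nobile, R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numerische Mathematik*, 2016.

[16] M. Gnewuch, M. Wnuk. Explicit error bounds for randomized Smolyak algorithms and an application to infinite-dimensional integration. arXiv:1903.02276, 2019.

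[17] S. Heinrich, A. Hinrichs. On the randomized complexity of Banach space valued integration. arXiv:1312.3290, 2013.

[18] G. Pisier. Some results on Banach spaces without local unconditional structure. *Compositio Mathematica*, 1978.

[19] H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. arXiv:2103.01516, 2021.

[20] A. Yurtsever, S. Sra, V. Cevher. Conditional gradient methods via stochastic path-integrated differential estimator. *ICML*, 2019.

[21] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[22] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
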